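\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp conditions for matrix norm shrinkage estimators and priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for minimaxity of the Schatten $p$-norm shrinkage estimator of an $n\times m$ normal mean matrix, for every $p>0$, and a matching condition for superharmonicity of the associated prior.
The range of shrinkage constants that Li, Matsuda and Komaki obtained for $p\in[1,2]$ turns out to be the exact range for all $p\in(0,2]$ if and only if $n\ge 4m/3+1$.
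For each $p<1$, we locate the dimension at which their formula ceases to hold, up to one value of $n$.
Below that dimension, we determine the largest constant within a universal factor and find a phase transition at $p=2/3$.
We also obtain the exact dimension condition for minimaxity of the estimator tuned by the unbiased risk estimate when $p\le1/2$ or $1\le p<2$.
\end{abstract}

\section{Introduction}

Let $X\in\mathbb{R}^{n\times m}$ have independent entries $X_{ij}\sim{\rm N}(M_{ij},1)$, where $n\ge m\ge2$.
We wish to estimate the mean matrix $M$ under the Frobenius loss $\|\hat M-M\|_\Fr^2$.
The minimax risk is $nm$, the constant risk of $X$, so an estimator is minimax exactly when its risk never exceeds $nm$.

The classical improvements on $X$ are the estimators of \cite{JS} and \cite{EM},
\[
\hat M_{\rm JS}=\Big(1-\frac{nm-2}{\|X\|_\Fr^2}\Big)X,\qquad
\hat M_{\rm EM}=X\big(I_m-(n-m-1)(X^\top X)^{-1}\big),
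\]
where the second requires $n\ge m+2$.
The first is effective when $M$ is small, and the second when $M$ is nearly of low rank.
Their Bayesian counterparts are the superharmonic priors $\|M\|_\Fr^{2-nm}$ of \cite{S74} and $\det(M^\top M)^{-(n-m-1)/2}$ of \cite{MK}.

\cite{LMK} connected these two forms of shrinkage through the Schatten (quasi-)norm $\|X\|_p=(\sum_i s_i^p)^{1/p}$, where $X=U\diag(s_1,\dots,s_m)V^\top$ is a singular value decomposition.
Their estimator and prior are
\begin{equation}\label{def}
\hat M_{p,\alpha}=U\diag\Big(s_i-\alpha\frac{s_i^{p-1}}{\sum_j s_j^p}\Big)V^\top,
\qquad \pi_{p,\alpha}(M)=\|M\|_p^{-\alpha}.
\end{equation}
For a mean vector, estimators of this type based on the $\ell_p$ norm had been studied by \cite{ZH} and \cite{Mar}.
Put
\[
\alpha_0=nm-(1-p/2)m(m+1)-p,\qquad \alpha_1=\alpha_0-pm(m-1)/2.
\]
Theorem 1 of \cite{LMK} shows that $\hat M_{p,\alpha}$ is minimax for $0\le\alpha\le2\alpha_0$ when $p\in[1,2]$, and for $0\le\alpha\le2\alpha_1$ when $p\in(0,1)$.
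Their Theorem 3 shows that $\pi_{p,\alpha}$ is superharmonic up to $\alpha_0$ and $\alpha_1$, respectively.
They observed that the bound for the prior is sharp for $p\in[1,2]$.
For $p<1$, they gave one example in which it is not, and left the correct bound open.
We know of no later improvement of these ranges.

In this paper, we show that for every $p>0$ a single constant $\alpha^*$ gives the exact ranges, namely $\alpha\le2\alpha^*$ for the estimator and $\alpha\le\alpha^*$ for the prior, and we evaluate this constant.
The main case is $p<1$.
There we prove that $\alpha^*=\alpha_0$ once $n/m$ exceeds an explicit threshold, which is about $1.09$ for $p=1/2$ and large $m$, and that $\alpha^*<\alpha_0$ below the threshold.
For nearly square matrices, the order of $\alpha^*$ changes at $p=2/3$.
If $n-m\ge1$ is fixed and $m\to\infty$, it is
\[
m^2\quad(2/3<p<1),\qquad m^2/\sqrt{\log m}\quad(p=2/3),\qquad m^{(2+p)/(2-p)}\quad(0<p<2/3),
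\]
whereas $\alpha_1$ is of order $m$.
The gain comes from the terms of the risk that couple pairs of singular values, which are discarded in the derivation of $\alpha_1$.
We treat them as a positive semidefinite quadratic form in the empirical distribution of the singular values.

Section~\ref{sec:est} contains the results on estimators, including a sharpening of Theorem 2 of \cite{LMK}.
Section~\ref{sec:prior} deals with the priors, Section~\ref{sec:num} gives numerical examples, and Section~\ref{sec:disc} lists the cases that remain open.
The lemmas and the proofs of the theorems are collected in the Appendix.

\section{Matrix norm shrinkage estimator}\label{sec:est}

Let $\Omega$ be the set of $n\times m$ matrices of rank $m$, which contains $X$ with probability one.
We number singular values in \emph{increasing} order, $s_1\le\dots\le s_m$, and write
\[
q=p/2,\qquad d=n-m+p-1,\qquad K(a,b)=\frac{a^p-b^p}{a^2-b^2},\qquad K(a,a)=qa^{p-2}.
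\]
For $s\in(0,\infty)^m$, define
\[
A=\sum_{i}s_i^p,\qquad B=\sum_i s_i^{p-2},\qquad C=\sum_i s_i^{2p-2},\qquad D=dB+\sum_{i\ne j}K(s_i,s_j),
\]
where the last sum is over ordered pairs.
We will use the following known formula.

\begin{proposition}[\citealp{S74,MS}]\label{lap}
Let $f$ be a $C^2$ function of a matrix that depends only on its singular values. Where these are positive and distinct,
\[
\Delta f=2\sum_{i<j}\frac{s_i\partial_if-s_j\partial_jf}{s_i^2-s_j^2}+(n-m)\sum_i\frac{\partial_if}{s_i}+\sum_i\partial_i^2f,
\qquad \partial_i=\frac{\partial}{\partial s_i}.
\]
\end{proposition}

The function $A=\operatorname{tr}\{(X^\top X)^{p/2}\}$ is smooth on $\Omega$. By Proposition~\ref{lap} and continuity,
\begin{equation}\label{der}
\nabla A=pU\diag(s_i^{p-1})V^\top,\qquad \|\nabla A\|_\Fr^2=p^2C,\qquad \Delta A=pD\qquad\text{on }\Omega.
\end{equation}
We define
\[
Q(s)=\frac{AD}{C}-p,\qquad \alpha^*=\alpha^*(n,m,p)=\inf_{s\in(0,\infty)^m}Q(s).
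\]
Since $Q(1,\dots,1)=\alpha_0$, we always have $\alpha^*\le\alpha_0$.
For $p\in(0,1)$, the question of equality is governed by the constant
\begin{equation}\label{cp}
c_p=\sup_{t>0,\ t\ne1}\frac{N(t)}{P(t)},\qquad
\begin{aligned}
N(t)&=q(t^{2p-2}-t^p+2)-2K(1,t),\\
P(t)&=(1-t^p)(t^{p-2}-1).
\end{aligned}
\end{equation}
It does not depend on $n$ or $m$, and $0<c_p\le(1-p)/3$ by Lemma~\ref{thr}.

\begin{theorem}\label{main}
Let $p>0$ and $\alpha>0$. The estimator $\hat M_{p,\alpha}$ is minimax if and only if $\alpha\le2\alpha^*$. The same holds for its positive part, obtained by replacing the negative diagonal entries in \eqref{def} by zero. The constant $\alpha^*$ has the following values.
\begin{itemize}
\item[(a)] For $p\in(0,1)$,
\begin{align*}
\alpha^*&=\alpha_0&&\text{if } d\ge\min\{c_pm+p/2,\ (1-p)m/3\},\\
\alpha^*&<\alpha_0&&\text{if } d<c_pm,\\
\alpha^*&=-\infty&&\text{if } n=m.
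\end{align*}
\item[(b)] For $p\in[1,2]$, $\alpha^*=\alpha_0$. For $p>2$, $\alpha^*=n+m-3$.
\item[(c)] The equality $\alpha^*=\alpha_0$ holds for all $p\in(0,2]$ if and only if $n\ge4m/3+1$.
\end{itemize}
\end{theorem}

The inequality $Q\ge\alpha_0$ for $p\in[1,2]$ is due to \cite{LMK}.
For given $m$ and $p$, the first two conditions in (a) cover all but at most one value of $n$.
The earlier range for $\alpha$ drops by $m(m-1)$ as $p$ passes below $1$.
Part (a) shows that the true range has no such drop when $n>m$, because $\alpha^*=\alpha_0$ for $p\in[m/(m+3),2]$.

For $p<1$ and $n>m$, the next result evaluates $\alpha^*$ on both sides of the threshold. Let
\[
w_k=n-m-1+pk,\qquad W_+=\sum_{k=1}^m w_k^{p/2},\qquad W_-=\sum_{k=1}^m w_k^{2-2/p},\qquad
L=\bigg(\frac{W_+^2}{W_-^{\,p}}\bigg)^{1/(2-p)}.
\]
For $\delta\ge0$, also let
\[
\Phi_p(\delta)=\inf\frac{\E[T^p]\,\big(\delta\,\E[T^{p-2}]+\E[K(T,T')]\big)}{\E[T^{2p-2}]},
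\]
where the infimum is over positive random variables $T$ taking finitely many values, and $T'$ is an independent copy of $T$.

\begin{theorem}\label{band}
Let $p\in(0,1)$ and $n>m$.
\begin{itemize}
\item[(a)] We have $\alpha_1+p<L\le\alpha^*+p\le(\pi^2/2)L$.
\item[(b)] If $n\le2m$, then, up to positive factors that depend only on $p$,
\[
\alpha^*\asymp
\begin{cases}
m^2, & 2/3<p<1,\\[2pt]
m^2\big(\log\frac{n}{n-m}\big)^{-1/2}, & p=2/3,\\[2pt]
m^2\big(\frac{n-m}{m}\big)^{(2-3p)/(2-p)}, & 0<p<2/3.
\end{cases}
\]
\item[(c)] We have
\[
m^2\,\Phi_p\Big(\frac{d-q}{m}\Big)\le\alpha^*+p\le m^2\,\Phi_p\Big(\frac dm\Big),
\]
and the ratio of the two bounds is at most $d/(d-q)$. If $m\to\infty$ and $n/m\to1+\delta\in[1,\infty)$, then $\alpha^*/m^2\to\Phi_p(\delta)$.
\end{itemize}
\end{theorem}

Thus the range $\alpha\le2\alpha_1$ can be enlarged for every $p\in(0,1)$ and all $n>m$.
The transition in (b) occurs because the series $\sum_kw_k^{2-2/p}$ converges exactly when $p<2/3$.
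Enlarging the range also yields estimators with uniformly smaller risk.

\begin{corollary}\label{dom}
If $0\le\alpha<\alpha^*$, then $\hat M_{p,\alpha^*}$ has strictly smaller risk than $\hat M_{p,\alpha}$ at every $M$.
\end{corollary}

Indeed, for fixed $M$ the risk is a strictly convex quadratic function of $\alpha$.
It equals $nm$ at $0$ and is at most $nm$ at $2\alpha^*$, so it is strictly decreasing on $[0,\alpha^*]$.

When $d>0$, \cite{LMK} also studied the estimator
\[
\hat M_p^*=U\diag\Big(s_i-\frac DC\,s_i^{p-1}\Big)V^\top,
\]
in which the coefficient $D/C$ is obtained by minimizing an unbiased estimate of risk.
They proved that it is minimax if $n-m\ge5-3p$ for $p\in(0,1]$, and if $n-m\ge3-p+(4p-4)/m$ for $p\in(1,2]$.
Our method gives the following conditions.

\begin{theorem}\label{sure}
Assume $d>0$.
\begin{itemize}
\item[(a)] For $p\in(0,1/2]$, $\hat M_p^*$ is minimax if and only if $n-m\ge2$.
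\item[(b)] For $p\in(1/2,1)$, $\hat M_p^*$ is minimax if $n-m\ge3$, and is not minimax if $n-m=1$. For each $p\in[2/3,1)$, it is not minimax if $n-m=2$ and $m$ is sufficiently large.
\item[(c)] For $p\in[1,2)$, $\hat M_p^*$ is minimax if and only if $n-m\ge5-3p$ and $(n,m)\ne(2,2)$.
\end{itemize}
\end{theorem}

The condition in (a) is the one needed for the Efron--Morris estimator, whereas the earlier result requires $n-m\ge4$ or $n-m\ge5$ there.
For $p\in[2/3,1]$, only the negative statements are new.

\section{Matrix norm shrinkage prior}\label{sec:prior}

We set $\pi_{p,\alpha}(O)=\infty$ for $\alpha>0$ and use superharmonicity in the sense of potential theory \citep{Helms}.
For a $C^2$ function it means that the Laplacian is nonpositive.

\begin{theorem}\label{prior}
Let $p>0$ and $\alpha>0$. The prior $\pi_{p,\alpha}$ is superharmonic if and only if $\alpha\le\alpha^*$.
If $2\alpha^*<\alpha<nm$, its generalized Bayes estimator is not minimax.
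\end{theorem}

The restriction $\alpha<nm$ is the condition for the posterior to be proper.
A superharmonic prior with finite marginal density yields a minimax generalized Bayes estimator \citep{S74}.
It also yields a minimax Bayesian predictive density for an independent copy of $X$ under the Kullback--Leibler loss \citep{Kom,GLX}.
This gives the next result.

\begin{corollary}
If $0<\alpha\le\alpha^*$, then both the generalized Bayes estimator and the Bayesian predictive density based on $\pi_{p,\alpha}$ are minimax.
For $p\in(0,1)$, this includes $0<\alpha\le L-p$ whenever $n>m$, and $0<\alpha\le\alpha_0$ whenever $d\ge\min\{c_pm+p/2,(1-p)m/3\}$.
\end{corollary}

When $\alpha^*>0$, the supremum of the exponents that give a minimax generalized Bayes estimator therefore lies in $[\alpha^*,2\alpha^*]$, and it undergoes the same transition at $p=2/3$.

\section{Numerical examples}\label{sec:num}

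Substituting $x=t^p$ in \eqref{cp} gives
\[
c_{1/2}=\sup_{x>0}\frac{x(1+3x-x^3-x^4)}{4(1+x)(1+x^2)(1+x+x^2)}\approx0.088,\qquad
c_{2/3}=\sup_{x>0}\frac{x(1-x-x^2)}{3(1+x)(1+x+x^2)}\approx0.035.
\]
For these exponents and large $m$, the formula $\alpha^*=\alpha_0$ thus fails only when $n$ exceeds $m$ by less than about $9\%$ and $3.5\%$, respectively.

Table~\ref{tab} compares the earlier upper limit for $\alpha$ with the exact one.
Each column satisfies $d\ge(1-p)m/3$.
In the last two columns $2\alpha_1<\alpha^*$.
By Corollary~\ref{dom}, $\hat M_{p,\alpha^*}$ then dominates $\hat M_{p,\alpha}$ for every $\alpha$ in the earlier range.

\begin{table}[h]
\centering
\caption{Upper limits on $\alpha$ for minimaxity of $\hat M_{p,\alpha}$}\label{tab}
\medskip
\begin{tabular}{lcccccc}
\hline
$(n,m)$ & $(3,2)$ & $(5,3)$ & $(20,15)$ & $(100,20)$ & $(20,15)$ & $(110,100)$\\
$p$ & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $9/10$ & $3/4$\\
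\hline
Earlier limit $2\alpha_1$ & 1 & 8 & 134 & 3179 & 145.2 & 1948.5\\
Exact limit $2\alpha^*$ & 2 & 11 & 239 & 3369 & 334.2 & 9373.5\\
\hline
\end{tabular}
\end{table}

The first column corresponds to the example of \cite{LMK}, who noted that $\pi_{1/2,1}$ is superharmonic for $3\times2$ matrices.
Theorem~\ref{prior} shows that this exponent is the largest possible.

\section{Discussion}

We have characterized the minimaxity of $\hat M_{p,\alpha}$ and the superharmonicity of $\pi_{p,\alpha}$ for all $p>0$.
The critical constant has a closed form outside a band of nearly square matrices with $p<1$.
Inside the band we have no closed form. There Theorem~\ref{band} gives an explicit value within a factor $\pi^2/2$ and a variational value with relative error $O(1/(n-m))$.

For $\hat M_p^*$ with $p<2$, the only case not fully decided is $n-m=2$ with $p\in(1/2,1)$.
We also do not know which exponents in $(\alpha^*,2\alpha^*]$ give minimax generalized Bayes estimators for general $p$.

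\appendix
\section{Technical Lemmas}

The first lemma is a local form of the expansion of the risk at distant parameters that underlies tail minimaxity \citep{Ber}.

\begin{lemma}\label{nec}
Let $X-g(X)$ be minimax. Suppose that, on a closed ball centered at $M_0$, the maps $g_R(Y)=Rg(RY)$ are $C^1$ for large $R$ and converge in $C^1$ to $g_\infty$ as $R\to\infty$. Then $\|g_\infty(M_0)\|_\Fr^2\le2\dv g_\infty(M_0)$.
\end{lemma}
\begin{proof}
Take a smooth function $\chi$ supported in the interior of the ball and equal to one within distance $\rho>0$ of $M_0$.
Put $h(X)=R^{-1}(\chi g_R)(X/R)$, and let $X=RM_0+Z$ with $Z$ standard normal.
Then $h(X)=g(X)$ if $\|Z\|_\Fr\le\rho R$.
Since $h$ is bounded uniformly for large $R$, the complementary event contributes $o(R^{-2})$ to $\E\|Z-h(X)\|_\Fr^2$.
The loss of $X-g(X)$ is nonnegative, so Stein's identity for $h$ gives
\begin{align*}
nm&\ge\E\|Z-h(X)\|_\Fr^2-o(R^{-2})\\
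&=nm+R^{-2}\,\E\big[\big(\|\chi g_R\|_\Fr^2-2\dv(\chi g_R)\big)(M_0+Z/R)\big]-o(R^{-2}).
\end{align*}
The last expectation tends to $\|g_\infty(M_0)\|_\Fr^2-2\dv g_\infty(M_0)$ by bounded convergence.
\end{proof}

\begin{lemma}\label{iff}
Let $g(X)=U\diag(\psi_i(s))V^\top$ be $C^1$ on $\Omega$ and homogeneous of degree $-1$, with $0\le\psi_i\le c/s_1$ for a constant $c$.
Then $X-g(X)$ is minimax if and only if $\|g\|_\Fr^2\le2\dv g$ on $\Omega$.
The same holds for its positive part.
\end{lemma}
\begin{proof}
Necessity follows from Lemma~\ref{nec}, since $g_R=g$.
This also covers the positive part, which agrees with $X-g(X)$ at $X=RY$ for all $Y$ in a given compact subset of $\Omega$ once $R$ is large.

For sufficiency, take a smooth nondecreasing $\chi$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$.
Put $\chi_\epsilon(X)=\chi(\det(X^\top X)/\epsilon)$ and $h=\chi_\epsilon g$.
Then $h$ is $C^1$ on $\mathbb{R}^{n\times m}$.
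It has polynomial growth, because $1/s_1\le\epsilon^{-1/2}s_m^{m-1}$ on its support.
As $\chi_\epsilon$ is nondecreasing in each singular value and $\psi_i\ge0$, we have $\langle g,\nabla\chi_\epsilon\rangle\ge0$.
Hence $2\dv h\ge\chi_\epsilon\|g\|_\Fr^2\ge\|h\|_\Fr^2$.
The divergence theorem on large balls and monotone convergence give $\E\langle X-M,h\rangle=\E\dv h$, so the risk of $X-h(X)$ is at most $nm$.
Letting $\epsilon\to0$, Fatou's lemma gives the same bound for $X-g(X)$.
Finally, taking the positive part does not increase the risk \citep[Corollary 3.1]{Tsu}.
\end{proof}

\begin{lemma}\label{ker}
Let $p\in(0,2)$. The kernel $K$ is smooth, positive, decreasing in each argument, and positive semidefinite. For any finite sequence of positive numbers $s_i$,
\begin{equation}\label{hardy}
\sum_{i,j}K(s_i,s_j)\le\frac{\pi^2}{4}\,q\sum_{i,j}\max(s_i,s_j)^{p-2}.
\end{equation}
Moreover, let $s_1\le\dots\le s_m$ and $D_w=\sum_kw_ks_k^{p-2}$. Then $D\ge D_w$, and $D\le(\pi^2/4)D_w$ if $n>m$.
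\end{lemma}
\begin{proof}
The first assertions follow from
\[
K(a,b)=q\int_0^1\{va^2+(1-v)b^2\}^{q-1}\,{\rm d}v
=\frac{\sin\pi q}{\pi}\int_0^\infty\frac{\lambda^q\,{\rm d}\lambda}{(\lambda+a^2)(\lambda+b^2)}.
\]
The second formula is the classical representation of the Loewner kernel of $t^q$ \citep[Chapter V]{Bha}.

Let $G(\lambda)=\sum_i\lambda/(\lambda+s_i^2)$ and $G_0(\lambda)=\#\{i:s_i^2\le\lambda\}$, and let $\|\cdot\|$ be the norm of $L^2(\lambda^{q-2}{\rm d}\lambda)$. Then
\[
\sum_{i,j}K(s_i,s_j)=\frac{\sin\pi q}{\pi}\|G\|^2,\qquad
\|G_0\|^2=\frac1{1-q}\sum_{i,j}\max(s_i,s_j)^{p-2}.
\]
Since $G(\lambda)=\int_0^\infty G_0(v\lambda)(1+v)^{-2}{\rm d}v$, Minkowski's inequality gives
\[
\|G\|\le\|G_0\|\int_0^\infty\frac{v^{(1-q)/2}}{(1+v)^2}\,{\rm d}v=\frac{\pi(1-q)}{2\cos(\pi q/2)}\|G_0\|.
\]
The ratio of the two sums in \eqref{hardy} is therefore at most $(\pi/2)(1-q)\tan(\pi q/2)$.
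This is at most $\pi^2q/4$, because $\sin(\pi q/2)\le\pi q/2$ and $\cos(\pi q/2)\ge1-q$.

Finally, $w_k=(d-q)+q(2k-1)$, so
\[
D=(d-q)B+\sum_{i,j}K(s_i,s_j),\qquad D_w=(d-q)B+q\sum_{i,j}\max(s_i,s_j)^{p-2}.
\]
Monotonicity gives $K(a,b)\ge q\max(a,b)^{p-2}$, and hence $D\ge D_w$.
If $n>m$, then $d-q>0$ and the upper bound follows from \eqref{hardy}.
\end{proof}

The next lemma restates Lemmas 4 and 5 of \cite{LMK}, extended by continuity to tied values.

\begin{lemma}\label{old}
For $p\in(0,2]$, $A\sum_{i\ne j}K(s_i,s_j)\ge m\sum_{i<j}(s_i^p+s_j^p)K(s_i,s_j)$.
For $p\in[1,2]$, $A\sum_{i\ne j}K(s_i,s_j)\ge qm(m-1)C$.
\end{lemma}

Since $\alpha_0+p=md+qm(m-1)$, the quantity $C(Q-\alpha_0)$ equals
\begin{equation}\label{F}
F(s)=d(AB-mC)+A\sum_{i\ne j}K(s_i,s_j)-qm(m-1)C.
\end{equation}
For $p\le2$ we have
\begin{equation}\label{cheb}
AB-mC=\sum_{i<j}(s_i^p-s_j^p)(s_j^{p-2}-s_i^{p-2})\ge0.
\end{equation}

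\begin{lemma}\label{thr}
Let $p\in(0,1)$, and let $d$ in \eqref{F} be an arbitrary real number.
\begin{itemize}
\item[(i)] If $d\ge c_pm+q$ or $d\ge(1-p)m/3$, then $F\ge0$ on $(0,\infty)^m$.
\item[(ii)] If $F\ge0$ on $(0,\infty)^m$, then $d\ge c_pm$.
\item[(iii)] We have $c_p>0$ and $(4-7p)/12\le c_p\le(1-p)/3$.
\end{itemize}
\end{lemma}
\begin{proof}
Note that $P(t)>0$ for $t\ne1$ and $P(1)=N(1)=0$.

(i) Suppose first that $d\ge c_pm+q$. By homogeneity we may assume $A=m$.
Apply positive semidefiniteness of $K$ with weight $1$ at each $s_i$ and weight $-m$ at the point $1$. This gives
\[
\sum_{i,j}K(s_i,s_j)\ge2m\sum_iK(1,s_i)-qm^2.
\]
Consequently,
\begin{align*}
\frac Fm&=(d-q)(B-C)+\sum_{i,j}K(s_i,s_j)-qmC\\
&\ge\sum_i\Big[(d-q)(s_i^{p-2}-s_i^{2p-2})+m\{2K(1,s_i)-q-qs_i^{2p-2}\}\Big].
\end{align*}
Adding $(d-q+qm)\sum_i(s_i^p-1)=0$ turns the last line into $\sum_i\{(d-q)P(s_i)-mN(s_i)\}$.
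Each term of this sum is nonnegative by the definition of $c_p$.

Suppose next that $d\ge(1-p)m/3$. By Lemma~\ref{old} and \eqref{cheb},
\[
\frac Fm\ge\sum_{i<j}\Big[\frac{1-p}3(s_i^p-s_j^p)(s_j^{p-2}-s_i^{p-2})+(s_i^p+s_j^p)K(s_i,s_j)-q(s_i^{2p-2}+s_j^{2p-2})\Big].
\]
Each summand is symmetric and homogeneous, and it vanishes when $s_i=s_j$.
To find its sign we may thus take $s_i=e^{u/2}$ and $s_j=e^{-u/2}$ with $u>0$. It then equals
\[
\frac{2(1-p)}3\{\cosh u-\cosh((1-p)u)\}+\frac{\sinh(pu)}{\sinh u}-p\cosh((1-p)u).
\]
Multiplying by $6\sinh u$, we obtain
\[
2(1-p)\sinh(2u)+(4-p)\sinh(pu)-(2+p)\sinh((2-p)u)=\sum_{k\ {\rm odd}}b(k)\frac{\{(2-p)u\}^k}{k!},
\]
where
\[
b(k)=2(1-p)\Big(\frac2{2-p}\Big)^k+(4-p)\Big(\frac p{2-p}\Big)^k-(2+p).
\]
The function $b$ is convex on $\mathbb{R}$, and direct substitution gives $b(1)=b(3)=0$.
Thus $b(k)\ge0$ for every positive odd $k$, and $F\ge0$.

(ii) For $s=(t,1,\dots,1)$, we have $AB-mC=(m-1)P(t)$ and $\sum_{i\ne j}K(s_i,s_j)=(m-1)\{(m-2)q+2K(1,t)\}$. Hence
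\[
\frac{F(t,1,\dots,1)}{m-1}=dP(t)-mN(t)-2(1-t^p)\{K(1,t)-q\}\le dP(t)-mN(t),
\]
because $K(1,t)$ is decreasing and $K(1,1)=q$. So $F\ge0$ implies $d\ge mN(t)/P(t)$ for all $t\ne1$.

(iii) As $t\to0$, $N(t)\to\infty$, so $c_p>0$.
Using $K(1,e^u)=e^{(q-1)u}\sinh(qu)/\sinh u$, we find
\[
P(e^u)=p(2-p)u^2+O(u^3),\qquad N(e^u)=\frac{p(2-p)(4-7p)}{12}u^2+O(u^3)
\]
as $u\to0$, which gives the lower bound.
The upper bound follows from (i) and (ii) with $d=(1-p)m/3$.
\end{proof}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{main}}
\begin{proof}
We have $\hat M_{p,\alpha}=X-g(X)$ with $g=\alpha\nabla A/(pA)$.
This map satisfies the assumptions of Lemma~\ref{iff}, since $0\le\alpha s_i^{p-1}/A\le\alpha/s_1$. By \eqref{der},
\begin{equation}\label{gdiv}
\|g\|_\Fr^2=\frac{\alpha^2C}{A^2},\qquad \dv g=\alpha\Big(\frac DA-\frac{pC}{A^2}\Big)=\frac{\alpha CQ}{A^2}.
\end{equation}
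The condition of Lemma~\ref{iff} is therefore $\alpha\le2Q(s)$ for all $s$, that is, $\alpha\le2\alpha^*$.

(a) The equality $\alpha^*=\alpha_0$ is equivalent to $F\ge0$, so the first two statements follow from Lemma~\ref{thr}.
If $n=m$, then $d=p-1<0$, and $Q(t,1,\dots,1)\sim(m-1)d\,t^{-p}\to-\infty$ as $t\to0$.

(b) For $p\in[1,2]$ we have $d\ge0$, so $F\ge0$ by Lemma~\ref{old} and \eqref{cheb}.
For $p>2$ we have $d>0$, $AB\ge C$ and $K(a,b)\ge\max(a,b)^{p-2}$.
The last inequality gives $AK(s_i,s_j)\ge s_i^{2p-2}+s_j^{2p-2}$ for $i\ne j$.
Hence $Q\ge d+2(m-1)-p=n+m-3$. This value is the limit of $Q(t,\dots,t,1)$ as $t\to0$.

(c) If $n\ge4m/3+1$, then $d\ge m/3$, and (a) and (b) apply.
Conversely, if $\alpha^*=\alpha_0$ for all $p\in(0,1)$, Lemma~\ref{thr} gives $n-m+p-1\ge(4-7p)m/12$ for all such $p$.
Letting $p\to0$ yields $n\ge4m/3+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{band}}
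\begin{proof}
Put $\eta=p/(2-p)\in(0,1)$. Then
\[
L=W_+^{1+\eta}W_-^{-\eta},\qquad 2-\frac2p=1-\frac1\eta,\qquad q(1+\eta)=\eta,\qquad (1-q)(1+\eta)=1.
\]

(a) Since $w_1=d>0$ and $w_k>d$ for $k\ge2$, we have $W_+>md^{\,q}$ and $W_-<md^{1-1/\eta}$.
Thus $L>md=\alpha_1+p$.

Let $s_1\le\dots\le s_m$. Two applications of H\"older's inequality give
\begin{align}
C&=\sum_k(w_ks_k^{p-2})^{1-\eta}\big(w_k^{1-1/\eta}\big)^{\eta}\le D_w^{1-\eta}W_-^{\eta},\label{hol}\\
W_+&=\sum_k(w_ks_k^{p-2})^q(s_k^p)^{1-q}\le D_w^qA^{1-q}.\notag
\end{align}
The second inequality says that $AD_w^\eta\ge W_+^{1+\eta}$.
With Lemma~\ref{ker}, we obtain
\[
\frac{AD}C\ge\frac{AD_w}C\ge AD_w^\eta W_-^{-\eta}\ge L.
\]

For the upper bound, define an increasing sequence $s$ by
\[
s_k^p=\min\{W_-^\eta w_k,\ W_+^\eta w_k^q\}.
\]
Using $s_k^{2p-2}=(s_k^p)^{1-1/\eta}$, $s_k^{p-2}=(s_k^p)^{-1/\eta}$ and $1-q/\eta=q$, we get
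\[
A\le W_+^{1+\eta},\qquad C\ge W_-^{\eta},\qquad
D_w\le\frac1{W_-}\sum_kw_k^{1-1/\eta}+\frac1{W_+}\sum_kw_k^{q}=2.
\]
Lemma~\ref{ker} gives $D\le\pi^2/2$, and hence $\alpha^*+p\le AD/C\le(\pi^2/2)L$.

(b) By (a) and $L>md\ge2p$, we have $\alpha^*\asymp L$.
Put $\ell=n-m\in[1,m]$, so that $w_k\asymp\ell+k$.
Then $W_+^{1+\eta}\asymp m^{(1+q)(1+\eta)}=m^{1+2\eta}$, and
\[
W_-\asymp\sum_{j=\ell+1}^{n}j^{2-2/p}\asymp
\begin{cases}
m^{3-2/p},&p>2/3,\\ \log(n/\ell),&p=2/3,\\ \ell^{3-2/p},&p<2/3.
\end{cases}
\]
The claim follows because $\eta(3-2/p)=2\eta-1=-(2-3p)/(2-p)$, and $\eta=1/2$ at $p=2/3$.

(c) Given $s$, let $T=s_I$ with $I$ uniform on $\{1,\dots,m\}$. Then $A=m\E[T^p]$, $C=m\E[T^{2p-2}]$ and
\[
D=m^2\Big(\frac{d-q}m\E[T^{p-2}]+\E[K(T,T')]\Big),
\]
which proves the lower bound.

Conversely, given $T$, let $s_1,\dots,s_m$ be independent copies of it, left unordered.
The function $A$ is increasing in each coordinate and $D$ is decreasing in each coordinate.
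Such functions of independent variables are nonpositively correlated \citep{Har}. Therefore
\[
(\alpha^*+p)\,\E[C]\le\E[AD]\le\E[A]\,\E[D]\le m^3\,\E[T^p]\Big(\frac dm\E[T^{p-2}]+\E[K(T,T')]\Big).
\]
Dividing by $\E[C]=m\E[T^{2p-2}]$ and taking the infimum over $T$ proves the upper bound.

The function $\Phi_p$ is an infimum of affine functions with positive coefficients.
Hence $\Phi_p(\lambda\delta)\le\lambda\Phi_p(\delta)$ for $\lambda\ge1$, which bounds the ratio.
For the same reason $\Phi_p$ is concave, nondecreasing and upper semicontinuous.
It is thus continuous on $[0,\infty)$, and the limit follows.
\end{proof}

\subsection{Proof of Theorem~\ref{sure}}
\begin{proof}
Here $\hat M_p^*=X-g(X)$ with $g=(D/C)\nabla A/p$.
By \eqref{der}, $g$ is smooth on $\Omega$ and homogeneous of degree $-1$.
Also $0<Ds_i^{p-1}/C\le D/\sqrt C\le c/s_1$, so Lemma~\ref{iff} applies. Write
\[
y_i=s_i^{p-2},\qquad \bar y=\frac1C\sum_is_i^{2p-2}y_i,\qquad \mathcal{L}=\sum_is_i^{p-1}\partial_i=\sum_iy_is_i\partial_i.
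\]
Then $y_1\ge\dots\ge y_m$, $\|g\|_\Fr^2=D^2/C$, $\dv g=D^2/C+\mathcal{L}(D/C)$ and $\mathcal{L}C=(2p-2)C\bar y$. It follows that
\[
2\dv g-\|g\|_\Fr^2=\frac DC\,H,\qquad H=D+\frac{2\mathcal{L}D}{D}+4(1-p)\bar y.
\]
Thus $\hat M_p^*$ is minimax if and only if $H\ge0$ for all $s$.

If $f$ is homogeneous of degree $p-2$ and nonincreasing in each $s_i$, Euler's identity gives
\begin{equation}\label{euler}
-(2-p)y_1f\le\mathcal{L}f\le0.
\end{equation}
This applies to $D$ and to each $K(s_i,s_j)$. In particular,
\begin{equation}\label{H}
H\ge D-(4-2p)y_1+4(1-p)\bar y.
\end{equation}

We begin with the necessary conditions. Let $s=(t,1,\dots,1)$ and $t\to0$.
The terms $K(s_i,s_j)$ with $i\ne j$ stay bounded, so $D/y_1\to d$ and, by \eqref{euler}, $\mathcal{L}D/y_1^2\to-(2-p)d$.
The ratio $\bar y/y_1$ tends to $1$ if $p<1$ and to $0$ if $p>1$.
Hence $H/y_1$ tends to $d-2p$ if $p<1$ and to $d-4+2p$ if $p\ge1$.
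Minimaxity therefore requires $n-m\ge2$ in the first case and $n-m\ge5-3p$ in the second.
If $n=m=2$, then at $s=(1,1)$ we have $D=3p-2$, $\mathcal{L}D=(p-2)D$ and $H=p-2<0$.

Next we prove sufficiency in (c), where $w_1=d\ge4-2p$.
If $n-m\ge2$, then $d-4+2p\ge3(p-1)$, and Chebyshev's sum inequality gives $\bar y\le B/m\le B/2$.
From \eqref{H}, $D\ge dB$ and $y_1\le B$, we get $H\ge(p-1)B\ge0$.

If $n-m\le1$, then $p\ge4/3$ and $\theta=(3p-4)/(2p-2)$ belongs to $[0,1)$.
Fix $k$ and rescale so that $s_k=1$, whence $C\ge1$.
The difference $s_i^{3p-4}-s_i^{2p-2}$ is nonpositive for $i\ge k$.
For $i<k$ it is at most $1-\theta$, because $x^\theta\le\theta x+1-\theta$.
Undoing the scaling, we find $\bar y\le\{1+(k-1)(1-\theta)\}y_k$. For $k=2$ and $k=3$ this reads
\[
4(p-1)\bar y\le2py_2,\qquad 4(p-1)\bar y\le4y_3\quad(m\ge3).
\]
By \eqref{H} and Lemma~\ref{ker}, $H\ge\sum_{k\ge2}w_ky_k-4(p-1)\bar y$.
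If $n=m+1$, then $w_2=2p$. If $n=m\ge3$, then $p\ge5/3$ and $w_3=3p-1\ge4$.
In both cases $H\ge0$.

Now let $p<1$ and $n-m\ge2$. Normalize $s_1=1$ and put
\[
z=C-1,\qquad v=\sum_{k\ge2}w_ky_k,\qquad \kappa=\frac2p-2,\qquad W=\sum_{k=2}^mw_k^{-\kappa},\qquad \eta=\frac1{1+\kappa}.
\]
Since $\bar y\ge1/(1+z)$ and $D\ge d+v$, inequality \eqref{H} gives
\begin{equation}\label{H2}
H\ge n-m-1-p+v-4(1-p)\frac z{1+z}.
\end{equation}
As in \eqref{hol}, $z\le v^{1-\eta}W^\eta$, or equivalently $(v/z)^\kappa\ge z/W$. When $p<2/3$, we also have
\begin{equation}\label{W}
W\le\int_1^\infty(1+px)^{-\kappa}{\rm d}x=\frac{(1+p)^{1-\kappa}}{2-3p}\le\frac1{2-3p}.
\end{equation}

Suppose that $p\le1/2$. If $z\le1/3$, then $H\ge0$ directly from \eqref{H2}. For $z>1/3$, we use
\[
(1-p)^\kappa W\le\frac{1+p}{2-3p}\Big(\frac{1-p}{1+p}\Big)^{\kappa}
=\frac{1+p}{2-3p}\exp\Big(-4\int_0^1\frac{1-p}{1-p^2x^2}\,{\rm d}x\Big).
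\]
The integrand decreases in $p$, so the right side increases in $p$. It equals $1/3$ at $p=1/2$.
Hence $z/W\ge(1-p)^\kappa$, and so $v\ge(1-p)z$.
Now \eqref{H2} gives $H\ge(1-p)\{1+z-4z/(1+z)\}\ge0$, which completes (a).

Suppose that $p\in(1/2,1)$ and $n-m\ge3$. If $v\ge2-3p$, then $H\ge0$ by \eqref{H2}.
Otherwise $0<2-3p<1$ and $\eta<1/2$, so \eqref{W} gives $z\le(2-3p)^{1-2\eta}\le1$.
Then $H\ge2-p-2(1-p)>0$.

Finally, let $p\in[2/3,1)$, $n-m=2$ and $m\to\infty$, so that $W\to\infty$.
Define $\epsilon\to0$ by $\epsilon^{1-\eta/2}W=1$, and take $y_1=1$ and $y_k=\epsilon w_k^{-1/\eta}$ for $k\ge2$.
Then $v=\epsilon^{\eta/2}\to0$ and $z=\epsilon^{-\eta/2}\to\infty$.
Thus $B\to1$ and $\bar y\le1/(1+z)+\epsilon\to0$.
By \eqref{hardy}, $\sum_{i,j\ge2}K(s_i,s_j)\le\pi^2v/4\to0$.
The Cauchy--Schwarz inequality for $K$ then gives $\sum_{j\ge2}K(1,s_j)\to0$, so $D\to d$.
Since $\mathcal{L}D\le d\,\mathcal{L}B\le-(2-p)d$, we conclude that $\limsup H\le d-4+2p=3p-3<0$.
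This completes (b).
\end{proof}

\subsection{Proof of Theorem~\ref{prior}}
\begin{proof}
Write $\pi=\pi_{p,\alpha}=A^{-\alpha/p}$. The map $g$ in \eqref{gdiv} is $-\nabla\log\pi$.
Hence $\Delta\pi=\pi\alpha(\alpha-Q)C/A^2$ on $\Omega$, and superharmonicity forces $\alpha\le\alpha^*$.

Conversely, let $0<\alpha\le\alpha^*$.
An increasing limit of superharmonic functions is superharmonic unless it is identically infinite \citep{Helms}.
It therefore suffices to find positive $C^2$ functions $A_\epsilon\downarrow A$ with $\Delta(A_\epsilon^{-\alpha/p})\le0$, that is, with
\begin{equation}\label{goal}
(\alpha+p)\|\nabla A_\epsilon\|_\Fr^2\le pA_\epsilon\Delta A_\epsilon.
\end{equation}
By continuity, we need to check \eqref{goal} only where the singular values are positive and distinct.

For $p\le2$, we use the smoothing of \cite{LMK}, namely $A_\epsilon=\sum_i\tau_i^p$ with $\tau_i=(s_i^2+\epsilon)^{1/2}$. Then
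\[
\partial_iA_\epsilon=ps_i\tau_i^{p-2},\qquad
s_i\partial_iA_\epsilon=p\tau_i^p-p\epsilon\tau_i^{p-2},\qquad
\partial_i^2A_\epsilon\ge p(p-1)\tau_i^{p-2}.
\]
Since $-\tau_i^{p-2}$ is nondecreasing in $s_i$, Proposition~\ref{lap} gives $\Delta A_\epsilon\ge pD(\tau)$.
Also $\|\nabla A_\epsilon\|_\Fr^2\le p^2C(\tau)$. So \eqref{goal} follows from $\alpha\le Q(\tau)$.

For $p>2$, take $A_\epsilon=A+\epsilon$.
We have $A=\frac12\sum_i|\lambda_i|^p$, where the $\lambda_i$ are the eigenvalues of $\big(\begin{smallmatrix}O&M\\M^\top&O\end{smallmatrix}\big)$.
A symmetric $C^2$ function of the eigenvalues is a $C^2$ function of the symmetric matrix \citep{LS}, so $A_\epsilon$ is $C^2$.
Now \eqref{goal} follows from \eqref{der}, $D>0$ and $\alpha\le Q$.

It remains to prove the last assertion. Let $0<\alpha<nm$ and $\pi_R(Y)=\E[\pi(Y+Z/R)]$, with $Z$ standard normal.
The generalized Bayes estimator is $X-h(X)$ with $h=-\nabla\log\pi_1$.
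By homogeneity, $Rh(RY)=-\nabla\log\pi_R(Y)$.
The function $\pi$ is locally integrable, bounded outside a neighborhood of the origin, and smooth and positive on $\Omega$.
Its Gaussian smoothings $\pi_R$ therefore converge to it in $C^2$ on compact subsets of $\Omega$, and so $Rh(R\,\cdot)\to g$ in $C^1$ on such sets.
If the estimator is minimax, Lemma~\ref{nec} and \eqref{gdiv} give $\alpha\le2\alpha^*$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Berger(1976)]{Ber}
Berger, J. O. (1976). Tail minimaxity in location vector problems and its applications. \emph{Ann. Statist.} 4, 33--50.
\bibitem[Bhatia(1997)]{Bha}
Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.
\bibitem[Efron and Morris(1972)]{EM}
Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika} 59, 335--347.
\bibitem[George et~al.(2006)]{GLX}
George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback--Leibler loss. \emph{Ann. Statist.} 34, 78--91.
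\bibitem[Harris(1960)]{Har}
Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.
\bibitem[Helms(2009)]{Helms}
Helms, L. L. (2009). \emph{Potential Theory}. Springer.
\bibitem[James and Stein(1961)]{JS}
James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 1, 361--379.
\bibitem[Komaki(2001)]{Kom}
Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. \emph{Biometrika} 88, 859--864.
\bibitem[Lewis and Sendov(2001)]{LS}
Lewis, A. S. and Sendov, H. S. (2001). Twice differentiable spectral functions. \emph{SIAM J. Matrix Anal. Appl.} 23, 368--386.
\bibitem[Li et~al.(2024)]{LMK}
Li, X., Matsuda, T. and Komaki, F. (2024). Matrix norm shrinkage estimators and priors. arXiv:2406.06137.
\bibitem[Maruyama(2014)]{Mar}
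Maruyama, Y. (2014). $\ell_p$-norm based James--Stein estimation with minimaxity and sparsity. arXiv:1402.0302.
\bibitem[Matsuda and Komaki(2015)]{MK}
Matsuda, T. and Komaki, F. (2015). Singular value shrinkage priors for Bayesian prediction. \emph{Biometrika} 102, 843--854.
\bibitem[Matsuda and Strawderman(2019)]{MS}
Matsuda, T. and Strawderman, W. E. (2019). Improved loss estimation for a normal mean matrix. \emph{J. Multivariate Anal.} 169, 300--311.
\bibitem[Stein(1974)]{S74}
Stein, C. (1974). Estimation of the mean of a multivariate normal distribution. \emph{Proc. Prague Symp. Asymptotic Statistics} 2, 345--381.
\bibitem[Tsukuma(2008)]{Tsu}
Tsukuma, H. (2008). Admissibility and minimaxity of Bayes estimators for a normal mean matrix. \emph{J. Multivariate Anal.} 99, 2251--2264.
\bibitem[Zhou and Hwang(2005)]{ZH}
Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. \emph{Ann. Statist.} 33, 101--125.
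\end{thebibliography}

\end{document}
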